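\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\nabla}

\title{A Correction and a Short Convergence Proof for the\\
Stochastic Ratios Tracking Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Ratios Tracking (SRT) algorithm of Sun and Xie adapts the step
length of stochastic gradient descent by comparing actual with predicted
progress. Their main theorem asserts linear convergence in expectation to a
neighborhood of the solution. We show that the theorem is false as stated:
under its hypotheses, SRT can diverge on $w^2/2$ with exact gradients. We then
give a short, self-contained proof of a corrected theorem for the unmodified
algorithm. The proof confines the step length to an interval and does not need
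it to settle. It gives the original rate and neighborhood whenever the step
lengths stay at or below $1/L$, which a different choice of one threshold
guarantees. With the original thresholds, it gives linear convergence to an
explicit neighborhood for every adjustment factor $\tau\le2$.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is sensitive to its step length, so rules
that select the step length during training are of wide interest. We consider
the empirical risk problem
\[
\min_{w\in\mathbb{R}^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),
\]
with optimal value $F^*$. At iteration $k$ a mini-batch $S_k$ is drawn, and we
write
\[
F_{S_k}=\frac1{|S_k|}\sum_{i\in S_k}f_i,\qquad
g_k=\grad F_{S_k}(w_k),\qquad \Delta_k=F(w_k)-F^*.
\]
The SRT algorithm of Sun and Xie \cite{sunxie} moves along $-g_k$ and from time
to time multiplies or divides its step length by a factor $\tau>1$. Their
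convergence proof, the only one we know of, argues that the step length settles
at a value below $1/L$, where $L$ is the smoothness constant. It then analyzes
SGD with that fixed step.

\paragraph{Our Goals}
We seek a simpler proof of the Convergence Theorem of \cite{sunxie}. That
theorem cannot be proved at its stated strength, because it is false. We
therefore prove a corrected statement, recover the original bound from it under
explicit conditions, and examine how far the loss in the other cases is forced.

\paragraph{Fixed, Banded and Adaptive Step Lengths}
Our tools are standard. The one-step estimate is the one behind the fixed-step
analysis of Bottou, Curtis and Nocedal \cite[Lemma 4.4, Theorem 4.6]{bcn}; see
also \cite{kns}. Wang and Yuan \cite{wangyuan} analyze SGD using only a lower
and an upper bound on the step length, and we adopt that viewpoint. The
two-sided bound on the progress ratio appears in \cite{sunxie}. Bounding a step
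length by asking when it can last have changed is the classical argument for
backtracking and trust regions \cite{nw}. Failures of other adaptive rules are
also known. AutoGD can diverge if it may not reject a step
\cite[Counterexample 3.1]{autogd}, and online step scaling can fail when
progress is measured on the batch that produced the step
\cite[Section 2.2.2]{sosgm}. No result from these works is assumed below.

\paragraph{Contributions}
We give counterexamples to the theorem of \cite{sunxie} for every $\tau>1$ and
every memory length. We replace its settling argument by two chains of
implications, after which one descent inequality proves the corrected theorem.
We also show that the resulting neighborhood cannot be reduced in general.

\section{The Stochastic Ratio Tracking Algorithm}

\subsection{Step Length Selection}

\paragraph{Progress Ratio Estimates}
For the trial step length $\alpha_k$, SRT computes
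\[
\hat\rho_k=\frac{F_{S_k}(w_k)-F_{S_k}(w_k-\alpha_kg_k)}{\alpha_k\|g_k\|^2}.
\]

\paragraph{Variance Ratio Estimates}
It also computes
\[
\hat M_{V,k}=\frac{|S_k|^{-1}\sum_{i\in S_k}\|\grad f_i(w_k)\|^2-\|g_k\|^2}
{\|g_k\|^2}.
\]

\subsection{Specification of the Algorithm}

Fix $w_0$, $\alpha_0>0$, thresholds $0<c_1\le c_2<1$, a factor $\tau>1$ and a
memory length $N\ge1$. The buffers $v_\rho$ and $v_M$ start empty, and each
retains only its $N$ latest entries. Iteration $k=0,1,\dots$ proceeds as follows.
\begin{enumerate}
\item Draw $S_k$. Append $\hat\rho_k$ to $v_\rho$ and $\hat M_{V,k}$ to $v_M$.
\item If $v_\rho$ has $N$ entries, test their mean $\bar\rho$. Set
$\alpha_{k+1}=\tau\alpha_k$ if $\bar\rho>c_2$, set
$\alpha_{k+1}=\alpha_k/\tau$ if $\bar\rho<c_1$, and empty $v_\rho$ after either
change. In all other cases $\alpha_{k+1}=\alpha_k$.
\item Set $w_{k+1}=w_k-\alpha_kg_k/(\operatorname{mean}(v_M)+1)$.
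\end{enumerate}
Let $\E_k$ denote expectation given $S_0,\dots,S_{k-1}$. These batches
determine both $w_k$ and $\alpha_k$. There are finitely many possible batches,
so all expectations below are finite.

\subsection{Assumptions and the Original Claim}

The assumptions of \cite{sunxie}, with constants $0<\mu\le L$ and $M,M_V\ge0$,
are these.
\begin{itemize}
\item[(A1)] Each $h\in\{F,F_{S_k}\}$ is $\mu,L$ smooth: for all $w,v$,
\[
\tfrac\mu2\|v\|^2\le h(w+v)-h(w)-\grad h(w)^Tv\le\tfrac L2\|v\|^2 .
\]
\item[(A2)] $\E_k[g_k]=\grad F(w_k)$ and
$\E_k\|g_k\|^2\le(M_V+1)\|\grad F(w_k)\|^2+M$.
\item[(A3)] $\hat M_{V,k}=M_V$ for all $k$.
\end{itemize}
The ratios are undefined if $g_k=0$, a case not treated in \cite{sunxie}. One
may exclude it, or set $\hat M_{V,k}=M_V$ and $\hat\rho_k=1-\mu\alpha_k/2$
there.

The Convergence Theorem of \cite{sunxie} claims that (A1)--(A3) and
\begin{equation}\label{eq:old}
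1-\frac{\mu}{2L}<c_1<c_2<1-\frac{\mu}{2\tau L}
\end{equation}
imply, for all $k>k_0$,
\begin{equation}\label{eq:claim}
\E[\Delta_k]\le\eta+(1-\gamma)^{k-k_0}(\Delta_{k_0}-\eta),
\end{equation}
where
\[
\gamma=\frac{2(1-c_1)\mu}{\tau(M_V+1)L},\qquad
\eta=\frac{\tau M}{4\mu(1-c_1)(M_V+1)}.
\]
We use the starting index
\begin{equation}\label{eq:k0}
k_0=N\left\lceil\max\left(0,\ \log_\tau\frac{\mu}{\tau L^2\alpha_0},\
\log_\tau(L\alpha_0)\right)\right\rceil .
\end{equation}
The formula printed in \cite{sunxie} has no rounding and has $\alpha_0/L$ in
place of $L\alpha_0$. The latter is a slip: for $f_i=5w^2$, $\mu=L=10$ and
$\alpha_0=1$ it gives $k_0=0$, while $\Delta_1=81\Delta_0$. The counterexamples
that follow do not depend on how $k_0$ is chosen.

\section{Oscillating Step Lengths on a Quadratic}\label{sec:examples}

Let $d=1$, $f_1=\frac12(w-\sigma)^2$ and $f_2=\frac12(w+\sigma)^2$, and let
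each batch be one index, drawn uniformly and independently. Then (A1) holds
with $\mu=1$ and any $L\ge1$, and (A2) holds with $M_V=0$ and $M=\sigma^2$.
A batch of size one has $\hat M_{V,k}=0$, so (A3) holds too.

Here $\Delta_k=w_k^2/2$ and $\hat\rho_k=1-\alpha_k/2$. Hence if
\begin{equation}\label{eq:cycle}
\alpha_0<2(1-c_2)\quad\text{and}\quad\tau\alpha_0>2(1-c_1),
\end{equation}
SRT alternates forever between $N$ short steps, with $\alpha_k=\alpha_0$, and
$N$ long steps, with $\alpha_k=\tau\alpha_0$. Since
$w_{k+1}=(1-\alpha_k)w_k\pm\alpha_k\sigma$ with a fair sign,
\begin{equation}\label{eq:exact}
\E[\Delta_{k+1}]=(1-\alpha_k)^2\,\E[\Delta_k]+\tfrac12\alpha_k^2\sigma^2 .
\end{equation}

\subsection{The oscillation's influence on stability}

Take
\[
\sigma=0,\quad L=1,\quad c_1=0.6,\quad c_2=0.7,\quad\tau=10,\quad
\alpha_0=\tfrac12,\quad w_0=1 .
\]
Both \eqref{eq:old} and \eqref{eq:cycle} hold. A short step multiplies $w_k$ by
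$\frac12$ and a long step multiplies it by $-4$, so $w_{2Nj}=(-2)^{Nj}$ for all
$j$. The iterates diverge, whereas \eqref{eq:claim} asserts that
$\Delta_k\to0$.

The equality $\mu=L$ is not the cause. Fix any $L\ge1$, any
$1-\frac1{2L}<c_1<c_2<1$ and any $\alpha_0<2(1-c_2)$. Every sufficiently large
$\tau$ satisfies \eqref{eq:old}, \eqref{eq:cycle} and
$(1-\alpha_0)(\tau\alpha_0-1)>1$, and the iterates again diverge.

\subsection{The oscillation's influence on the neighborhood}

Restricting $\tau$ does not rescue the claim. Let $\sigma=L=1$, let $\tau>1$
and $N$ be arbitrary, and choose
\[
\tau^{-1/3}<\alpha_0<2(1-c_2)<2(1-c_1)<1 .
\]
Again \eqref{eq:old} and \eqref{eq:cycle} hold. By \eqref{eq:exact}, after
every long step
\[
\E[\Delta_{k+1}]\ge\frac{\tau^2\alpha_0^2}{2}>\frac{\tau^{4/3}}2
>\frac{\tau}{4(1-c_1)}=\eta .
\]
The right side of \eqref{eq:claim} tends to $\eta$, so \eqref{eq:claim} fails
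for infinitely many $k$.

These examples locate the gap in \cite{sunxie}. The step length is driven
toward the interval $(\mu/(\tau L^2),1/L)$ from outside, but an increase can
take it out again.

\section{Convergence Result for the SRT Algorithm}\label{sec:result}

We work with thresholds satisfying
\begin{equation}\label{eq:new}
1-\frac{\mu}{2L}\le c_1\le c_2\le1-\frac{1-c_1}{\tau}.
\end{equation}
This range contains \eqref{eq:old}, since there
$(1-c_1)/\tau<\mu/(2\tau L)<1-c_2$. Define
\[
\ell=\frac{2(1-c_1)}{\tau},\qquad
\theta=\max\left(1,\ \frac{2\tau(1-c_2)L}{\mu}\right).
\]
Under \eqref{eq:new} we have $0<\ell\le\mu/(\tau L)<1\le\theta\le\tau$. The
following theorem is proved in the appendix.

\paragraph{Convergence Theorem}
{\itshape
Assume (A1)--(A3) and \eqref{eq:new}, and let $k_0$ be given by \eqref{eq:k0}.
Then, on every run,
\begin{equation}\label{eq:band}
\ell\le L\alpha_k\le\theta\qquad\text{for all }k\ge k_0 .
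\end{equation}
Let $T\in[1,2)$ be a constant such that $L\alpha_k\le T$ almost surely for all
$k\ge k_0$; if $\theta<2$, one may take $T=\theta$. Then for every $s$ with
$0<s\le\min\bigl(2-\ell,\ T(2-T)/\ell\bigr)$ and every $k\ge k_0$,
\begin{equation}\label{eq:main}
\E_{k_0}[\Delta_k]\le\frac{T^2\eta}{s}
+(1-s\gamma)^{k-k_0}\left(\Delta_{k_0}-\frac{T^2\eta}{s}\right).
\end{equation}
}

The constant $T$ measures how far the step length can exceed $1/L$. If $T=1$,
then $s=1$ is admissible and \eqref{eq:main} is exactly \eqref{eq:claim}. We
condition on the first $k_0$ batches because $\Delta_{k_0}$ is random; taking
expectations gives the unconditional form. As in \cite{sunxie}, the result
relies on the idealization (A3) and on thresholds that depend on $\mu/L$.

\section{Parameter Choices for SRT}

\paragraph{The original bound, for every $\tau$}
Inequality \eqref{eq:claim} holds with unchanged $\gamma$ and $\eta$ whenever
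\eqref{eq:new} holds and $\alpha_k\le1/L$ almost surely for $k\ge k_0$. This
covers the situation presumed by the argument in \cite{sunxie}. By
\eqref{eq:band}, either of the following conditions guarantees it.
\begin{itemize}
\item The last inequality of \eqref{eq:old} is reversed, that is,
\[
1-\frac{\mu}{2\tau L}\le c_2\le1-\frac{1-c_1}{\tau}.
\]
Then $\theta=1$. Such a $c_2\ge c_1$ exists for every $c_1\in[1-\mu/(2L),1)$.
\item No number $L\alpha_0\tau^j$ with $j\in\mathbb{Z}$ lies in $(1,\theta]$.
Under \eqref{eq:old} we have $\theta<\tau$, so whole intervals of values of
$\alpha_0$ qualify.
\end{itemize}

In the next three paragraphs we keep the original thresholds \eqref{eq:old},
allow any $\alpha_0$, and take $T=\theta$.

\paragraph{Linear convergence, for $\tau\le2$}
Here $\theta<\tau\le2$, so \eqref{eq:main} applies. This includes doubling and
halving.

\paragraph{The original rate, for $\tau\le(1+\sqrt5)/2$}
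Here $\tau^2(2-\tau)-1=(\tau-1)(1+\tau-\tau^2)\ge0$, so
\[
\theta(2-\theta)\ge\tau(2-\tau)\ge1/\tau\ge\ell
\]
and $s=1$ is admissible. Thus \eqref{eq:claim} holds with $\theta^2\eta$ in
place of $\eta$. If $M=0$, it holds unchanged.

\paragraph{The original neighborhood, for $\theta^2\le2-\ell$}
Here $\ell\le\theta\le2-\ell$, so $\theta(2-\theta)\ge\ell(2-\ell)$ and
$s=\theta^2$ is admissible. Thus \eqref{eq:claim} holds with $\theta^2\gamma$
in place of $\gamma$, and it holds unchanged if $\Delta_{k_0}\ge\eta$. The
condition is met when $L\ge2\mu$ and $\tau\le5/4$, because then
$\theta^2+\ell\le\tau^2+1/(2\tau)<2$.

\paragraph{Sharpness}
Return to Section~\ref{sec:examples} with $\sigma=L=1$ and any thresholds
satisfying \eqref{eq:old}, so that $\theta=2\tau(1-c_2)>1$ and
$\eta=1/(2\ell)$. For each $x\in(1,\theta)$, the choice $\alpha_0=x/\tau$
satisfies \eqref{eq:cycle}. Applying \eqref{eq:exact} to $N$ consecutive long
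steps gives
\[
\limsup_{k\to\infty}\E[\Delta_k]\ge\frac{x^2}{2}\sum_{j=0}^{N-1}(1-x)^{2j}.
\]
If $\theta\ge2$, the supremum of the right side over $x$ and $N$ is infinite,
so no neighborhood independent of $\alpha_0$ and $N$ exists. If $\theta<2$, the
supremum is $\theta/(2(2-\theta))$. For $2-\ell\le\theta<2$, this equals the
value $\theta^2\eta/s$ given by the theorem with $s=\theta(2-\theta)/\ell$.
That range occurs for every $\tau\le2$, since $\theta+\ell\to\tau+1/\tau>2$ as
$c_1,c_2\to\frac12$.

\section{Conclusions}

The step length of SRT need not settle, and the original convergence theorem
fails for this reason. It is enough that the step length enters an interval and
stays there. This gives a short proof, and it restores the original bound when
$c_2$ is chosen so that no increase can pass $1/L$. We have not addressed the
removal of (A3), or the sharpness of \eqref{eq:main} when $L/\mu$ is large.

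\section*{Appendix}

We prove the Convergence Theorem of Section~\ref{sec:result}. Write
$t_k=L\alpha_k$ and $B=M_V+1$. Condition \eqref{eq:new} and the definitions of
$\gamma$ and $\eta$ read
\[
\ell\le2(1-c_2)\le2(1-c_1)\le\frac\mu L,\qquad
\gamma=\frac{\ell\mu}{LB},\qquad\gamma\eta=\frac{M}{2LB^2}.
\]

\paragraph{Proof of \eqref{eq:band}}
Assumption (A1) with $h=F_{S_k}$ and $v=-\alpha_kg_k$ gives
$\frac\mu Lt_k\le2(1-\hat\rho_k)\le t_k$. The mean $\bar\rho$ obeys the same
bounds, because $v_\rho$ is emptied whenever the step length changes. Hence, at
every test,
\begin{align*}
t_k<\ell&\ \Longrightarrow\ \bar\rho>c_2\ \Longrightarrow\ \tau t_k<\theta,\\
t_k>\theta&\ \Longrightarrow\ \bar\rho<c_1\ \Longrightarrow\ t_k/\tau>\ell .
\end{align*}
By the implications on the right, $t_k$ can neither leave $[\ell,\theta]$ nor
jump over it. By those on the left, while $t_k$ is outside this interval it
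moves toward it by a factor $\tau$ every $N$ iterations. Since
$\ell\le\mu/(\tau L)$ and $\theta\ge1$, at most $k_0/N$ moves are needed.

\paragraph{Proof of \eqref{eq:main}}
Let $k\ge k_0$. Since $t(2-t)$ is concave and $t_k\in[\ell,T]$, we have
$t_k(2-t_k)\ge s\ell$. Minimizing over $v$ the lower bound on $F(w_k+v)$ in
(A1) gives $\|\grad F(w_k)\|^2\ge2\mu\Delta_k$. By (A3) the step is
$-t_kg_k/(LB)$, and $t_k$ is determined before $S_k$ is drawn. So the upper
bound in (A1), together with (A2), gives
\[
\E_k[\Delta_{k+1}]
\le\Delta_k-\frac{t_k(2-t_k)}{2LB}\|\grad F(w_k)\|^2+\frac{t_k^2M}{2LB^2}
\le(1-s\gamma)\Delta_k+T^2\gamma\eta .
\]
The last expression is an affine function of $\Delta_k$ with fixed point
$T^2\eta/s$. Its slope is nonnegative, because $s\gamma\le\ell(2-\ell)\le1$.
Applying $\E_{k_0}$ and iterating proves \eqref{eq:main}. \hfill$\square$

\end{document}
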